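\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[a4paper,hmargin=1in,vmargin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{Exa}{Example}[section]
\newtheorem{as}{Assumption}
\newtheorem{alg}{Algorithm}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\TK}{\mathcal{T}}
\newcommand{\LK}{\mathcal{L}}
\newcommand{\IK}{\mathcal{S}}
\newcommand{\TX}{\mathcal{T}_{\mathbf{x}}}
\newcommand{\SX}{\mathcal{S}_{\mathbf{x}}}
\newcommand{\ao}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
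\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bby}{\bar{\mathbf{y}}}
\newcommand{\cT}{\mathsf{T}}
\newcommand{\cU}{\mathsf{U}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{The Price of Adaptive Stopping for Kernel Conjugate Gradient Methods with Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel conjugate gradient methods (KCGM) with random projections reach optimal rates under a stopping rule that depends on the smoothness of the target and on the capacity of the problem. We determine how much of this prior knowledge can be dispensed with. We consider all rules that choose an element of the Krylov space by inspecting the run itself, even far beyond machine precision, and we characterize the rates they can achieve simultaneously over finitely many classes. A rule serving two classes incurs, on one of them, the rate of the lower smoothness combined with the larger capacity, unless a small sketch caps that capacity. In the attainable case this holds even for Gaussian noise of known variance. As a corollary, classical KCGM can be stopped adaptively in this way if and only if the classes are nested. Sketching can therefore help statistically. On two classes with optimal excess risk $n^{-2/3}$, a Gaussian sketch of dimension $n^{1/3}$ retains this rate, whereas classical KCGM and plain Nystr\"om KCGM of any dimension cannot improve on $n^{-1/2}$.
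\end{abstract}

\section{Introduction}
Let $H$ be an infinite-dimensional separable Hilbert space and $\rho$ a probability measure on $H\times\mR$. Given independent observations $(x_1,y_1),\dots,(x_n,y_n)$ from $\rho$, least-squares regression asks for a vector $\omega\in H$ with small risk
$$\int_{H\times\mR}(\la\omega,x\ra-y)^2\,d\rho(x,y).$$
Kernel regression is the case in which $x$ is a feature vector. The difficulty of the problem is usually described by a smoothness exponent $\zeta$ and a capacity exponent $\gamma$, and the optimal excess risk is $n^{-2\zeta/(2\zeta+\gamma)}$ \cite{CDV}.

Lin and Cevher \cite{LC} proved that KCGM achieves this rate for $2\zeta+\gamma>1$, also after projection onto a random subspace of dimension $m$. Their conditions bound $m$ only from below, so a larger sketch never harms their guarantee. However, they stop the iteration when the residual reaches a threshold of order $n^{-(\zeta+1/2)/(2\zeta+\gamma)}$, which involves both exponents. They point out that the threshold must be known in advance, and they suggest cross-validation as a remedy. A run of KCGM produces much more than one residual norm, and one may hope that a better use of this output makes prior knowledge and validation data unnecessary.

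In this paper, we determine exactly how far this is possible. We call a rule \emph{internal} if it uses only the labels and the Krylov sequence that they generate. For any two pairs $(\zeta,\gamma)$ and $(\zeta',\gamma')$, we show that every internal rule has excess risk at least of order
\begin{equation}\label{eq:intro}
\frac1n\min\left\{m,\ n^{\gamma'/(2\zeta+\gamma')}\right\}
\end{equation}
on one of the two classes. The smoothness in \eqref{eq:intro} comes from the first class and the capacity from the second. We also show that these pairwise constraints are the only ones, for the prediction norm and for all the stronger norms considered in \cite{LC}.

The obstruction is that a run cannot tell a signal in a few eigendirections from noise in many. The first should be fitted and the second should not. A small sketch limits the number of noise directions, which explains the role of $m$ in \eqref{eq:intro}. Particularly, oversizing the sketch has a statistical cost when the exponents are unknown.

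Finally, as a corollary, classical KCGM can adapt internally to $\zeta$ when $\gamma$ is known, and to $\gamma$ when $\zeta$ is known, but not to both.

\paragraph{Related Works}
The closest positive results are those of Blanchard and Kr\"amer \cite{BK10,BK16}. In \cite{BK10}, one stopping rule adapts to $\zeta$ but gives only the rate for $\gamma=1$, while a second gives capacity-dependent rates and needs both exponents. Our lower bound explains why no internal rule combines these advantages. Procedures that adapt to both exponents use further information, such as a validation sample \cite{CY} or the empirical effective dimension \cite{BMM}. Sufficient projection dimensions for linear methods are given in \cite{RCR,YPW,WW}.

The closest negative results are of two kinds. Bakushinskii's veto \cite{Bak} concerns worst-case deterministic noise of unknown size. Blanchard, Hoffmann and Rei\ss\ \cite{BHR} prove lower bounds for the sequential stopping of truncated singular value decompositions. There the operator is known, and the obstruction is the inability to look ahead; see \cite{Sta,HR} for related results on smoothed residuals and conjugate gradients. In our setting the rule may look far ahead and may know the noise law. That a single Krylov sequence misses exact multiplicities is classical, but multiplicities split under random design, and an exact-arithmetic rule could exploit the splitting. Our proof excludes this. The reduction of rotation-invariant Krylov sequences to moments is borrowed from lower bounds for matrix--vector queries \cite{Chewi,DEM}. Our upper bound uses the arguments of \cite{Nem,Hanke,HR,LC} and Lepski's method \cite{Lep}.

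\paragraph{Organization}
Section \ref{sec:learning} introduces the algorithm and the internal rules. Section \ref{sec:main} states the assumptions and the results. The proofs are in Section \ref{sec:proof} and the appendix.

\section{Projected Conjugate Gradient Methods and Internal Rules}\label{sec:learning}
We first fix the notation, which follows \cite{LC}, and then describe what a rule is allowed to see.

\subsection{Notations and Auxiliary Operators}
Let $\rho_X$ be the law of $x$, $\|\cdot\|_\rho$ the norm of $L^2_{\rho_X}$, and $f_\rho(x)=\mE[y|x]$. Unmarked norms are those of $H$, Euclidean norms or operator norms. Let $\IK\omega=\la\omega,\cdot\ra\in L^2_{\rho_X}$, $\TK=\IK^*\IK$ and $\LK=\IK\IK^*$. The empirical counterparts are
$$\SX\omega=n^{-1/2}(\la\omega,x_i\ra)_{i=1}^n,\qquad \TX=\SX^*\SX,\qquad \bK=\SX\SX^*.$$
We put $\by=(y_i)_{i=1}^n$ and $\bby=\by/\sqrt n$. For an orthogonal projection $P$ with range $S\subseteq H$, let
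$$\ao=P\TX P,\qquad b=P\SX^*\bby,\qquad \bA=\SX P\SX^*.$$
Thus $\bA$ is the projected kernel matrix, and $b$ lies in the range of $\ao$. We write $\TK_\lambda=\TK+\lambda I$, $\ao_\lambda=\ao+\lambda I$ and $\cN(\lambda)=\tr(\TK\TK_\lambda^{-1})$. For $a\in[0,1/2]$, errors are measured by
$$\err_a(\omega)=\|\LK^{-a}(\IK\omega-f_\rho)\|_\rho .$$
The excess risk is $\err_0(\omega)^2$, and $\|\LK^{-a}\IK\omega\|_\rho\le\|\TK^{1/2-a}\omega\|$. Total variation distance is denoted by $\TV$.

\subsection{The Algorithm and Its Record}
\begin{alg}[Projected KCGM \cite{LC}]
Set $\omega_0=0$, and for $t\ge1$ set
$$\omega_t=\argmin_{\omega\in\operatorname{span}\{b,\ao b,\dots,\ao^{t-1}b\}}\|\ao\omega-b\|.$$
\end{alg}
Let $R_t=\|\ao\omega_t-b\|$. For every polynomial $q$ we have $q(\ao)b=P\SX^*q(\bA)\bby$. Hence, for polynomials $p$ and $q$,
\begin{equation}\label{eq:rep}
\la p(\ao)b,q(\ao)b\ra=\bby^\top\bA\,p(\bA)q(\bA)\bby,\qquad \SX q(\ao)b=\bA q(\bA)\bby .
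\end{equation}
We call the matrix
$$\bV_T=[\bby,\bA\bby,\dots,\bA^{T+1}\bby]\in\mR^{n\times(T+2)}$$
the \emph{record} of depth $T$. By \eqref{eq:rep}, it determines the Krylov coefficients, fitted values, residual norms and mutual inner products of $\omega_0,\dots,\omega_T$.

\begin{defn}
Let $\eta>0$ and $T_\eta=\min\{t:R_t\le\eta\}$. An \emph{internal rule with tolerance $\eta$} is an estimator $\hat\omega=q(\ao)b$, where the polynomial $q$ has degree at most $T_\eta$ and is a measurable, possibly randomized, function of $\bV_{T_\eta}$. The function may depend on $n$, $m$ and the classes under consideration.
\end{defn}

The rule works in exact arithmetic, and it may return to any earlier iterate. A rule with tolerance $\eta$ is also a rule with any smaller tolerance.

\begin{Exa}
The following are internal rules, as long as they do not iterate beyond $T_\eta$.\\
1) Discrepancy principles based on $R_t$ or on the training error, including the rule of \cite{LC}.\\
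2) The Hanke--Raus rule \cite{HaRa}, the L-curve, quasi-optimality, and Lepski's method with deterministic thresholds, applied to the iterates.\\
3) Hybrid methods, which regularize the problem restricted to the Krylov space and tune the penalty on that small problem \cite{CNO}.
\end{Exa}

\section{Main Results}\label{sec:main}
After stating the assumptions, we give the general lower and upper bounds. We then specialize them to sketched, Nystr\"om and classical KCGM.

\subsection{Assumptions}
For $\theta=(\zeta,\gamma)\in(0,\infty)\times(0,1]$, let $\cM(\theta)$ be the class of distributions satisfying the following assumption.

\begin{as}\label{as:class}
Almost surely, $\|x\|\le1$ and $\mE[(y-f_\rho(x))^2|x]\le1$. Moreover,
$$f_\rho=\LK^\zeta g\ \text{ with }\ \|g\|_\rho\le1,\qquad\text{and}\qquad \cN(\lambda)\le\lambda^{-\gamma}\ \text{ for all }\lambda\in(0,1].$$
\end{as}
These are the source and capacity conditions of \cite{LC} with unit constants. The class $\cM(\zeta,\gamma)$ grows when $\zeta$ decreases or $\gamma$ increases. The case $\zeta\ge1/2$ is called attainable.

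The next assumption says that the projection has dimension $m\le n$.
\begin{as}\label{as:proj}
$P$ depends only on the inputs and on independent randomness, and $\operatorname{rank}\bA\le m$. If $\rho_X$ has a density on a subspace of dimension at most $m$, then almost surely $Px_i=x_i$ for all $i$.
\end{as}
This holds for $P=I$ with $m=n$. It holds if $S$ is spanned by $m$ inputs sampled without replacement, with uniform, leverage or any other input-dependent weights. It also holds if $S=\operatorname{range}(\SX^*\bG^\top)$, where $\bG\in\mR^{m\times n}$ has rank $m$ and is independent of the sample. In the last two cases the reason is that a nonzero polynomial in the inputs vanishes with probability zero. We speak of a \emph{Gaussian sketch} if $\bG$ has independent standard normal entries, and of \emph{plain Nystr\"om subsampling} if $S=\operatorname{span}\{x_1,\dots,x_m\}$.

The last assumption is needed only for the upper bound. It asks that the projection be accurate enough for each class separately, in the sense of \cite[Theorem 3.1]{LC}.
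\begin{as}\label{as:acc}
$\Theta$ is a finite set of pairs. Every $\theta=(\zeta,\gamma)\in\Theta$ satisfies $2\zeta+\gamma>1$, $0\le a\le\zeta\wedge\frac12$ and $m\ge n^{\gamma/(2\zeta+\gamma)}$. For each $\delta>0$ there is $C_0$ such that, for all large $n$, all $\theta\in\Theta$ and all $\rho\in\cM(\theta)$,
$$\mP\left(\|(I-P)\TK^{1/2}\|^2>C_0\,n^{-\vartheta}\right)\le\delta,\qquad \vartheta=\frac{(1\vee\zeta)-a}{(1-a)(2\zeta+\gamma)}.$$
\end{as}
Note that $\vartheta<1$. The probability bound is trivial for $P=I$. By Lemma \ref{lem:projerr}, it holds for Gaussian sketches if $m\ge n^{\gamma\vartheta}$, and for plain Nystr\"om subsampling if $m\ge n^{\vartheta}\log^2n$.

\subsection{General Results for Internal Rules}
The rates are expressed through
\begin{equation}\label{eq:rates}
N(\zeta,\gamma)=\min\left\{m,\,n^{\frac{\gamma}{2\zeta+\gamma}}\right\},\qquad
\lambda(\zeta,\gamma)=\left(\frac{N(\zeta,\gamma)}{n}\right)^{\frac1{2\zeta}},\qquad
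\varepsilon_a(\zeta,\gamma)=\lambda(\zeta,\gamma)^{\zeta-a}.
\end{equation}
When $m\ge n^{\gamma/(2\zeta+\gamma)}$, the last quantity is the optimal rate $n^{-(\zeta-a)/(2\zeta+\gamma)}$ of \cite{LC}. For $\zeta\ge a$, it is nonincreasing in $\zeta$ and nondecreasing in $\gamma$. Considering the two cases in the minimum, we also have
\begin{equation}\label{eq:balance}
N=n\lambda^{2\zeta}=\min\{m,\lambda^{-\gamma}\}\qquad\text{for }N=N(\zeta,\gamma),\ \lambda=\lambda(\zeta,\gamma).
\end{equation}

\begin{thm}\label{thm:lower}
Let $(\zeta,\gamma),(\zeta',\gamma')\in(0,\infty)\times(0,1]$, $a\in[0,\zeta\wedge\frac12]$ and $\alpha_0>0$. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $n^{\alpha_0}\le m\le n$, under Assumption \ref{as:proj}. For every internal rule $\hat\omega$ with tolerance $\exp(-n^c)$, there is $\rho\in\cM(\zeta,\gamma)\cup\cM(\zeta',\gamma')$ such that
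$$\mP\left(\err_a(\hat\omega)\ge\frac{\varepsilon_a(\zeta,\gamma')}{100}\right)\ge\frac25 .$$
Moreover, $|f_\rho|\le1$, and the noise is $N(0,\sigma^2)$ and independent of $x$, with $\sigma=1-o(1)$. If $\zeta\ge1/2$, then $\sigma=1$.
\end{thm}

These distributions therefore also satisfy the moment assumptions of \cite{LC}. The next theorem gives the converse, with a rule that returns one of the iterates and needs only a polynomially small tolerance.

\begin{thm}\label{thm:upper}
Under Assumptions \ref{as:proj} and \ref{as:acc}, list the elements of $\Theta$ in any order as $(\zeta_j,\gamma_j)$, $1\le j\le J$. Put $\bar\zeta_j=\min_{i\le j}\zeta_i$ and $\bar\gamma_j=\max_{i\le j}\gamma_i$. For each $\delta\in(0,1)$ there is a constant $C$ such that, for all large $n$, some internal rule $\hat\omega=\omega_{\hat t}$ with tolerance $n^{-2}$ satisfies
$$\mP\left(\err_a(\hat\omega)>C\varepsilon_a(\bar\zeta_j,\bar\gamma_j)\right)\le\delta\qquad\text{for all $j$ and all }\rho\in\cM(\zeta_j,\gamma_j).$$
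\end{thm}

Call positive rates $(r_n(\theta))_{\theta\in\Theta}$ \emph{achievable} if the following holds for each $\delta>0$. There are a constant $C$ and internal rules with tolerances $\exp(-n^{o(1)})$ such that $\mP(\err_a(\hat\omega)>Cr_n(\theta))\le\delta$ for all large $n$, all $\theta\in\Theta$ and all $\rho\in\cM(\theta)$.

\begin{corollary}\label{cor:char}
Under Assumptions \ref{as:proj} and \ref{as:acc}, the rates $r_n(\theta)$ are achievable if and only if
\begin{equation}\label{eq:pair}
\varepsilon_a(\zeta,\gamma')=O\big(r_n(\zeta,\gamma)\vee r_n(\zeta',\gamma')\big)\qquad\text{for all }(\zeta,\gamma),(\zeta',\gamma')\in\Theta .
\end{equation}
In particular, the best rate common to all the classes is $\varepsilon_a(\min_\Theta\zeta,\max_\Theta\gamma)$.
\end{corollary}

The proof shows that the best common rate is obtained from a single threshold on $R_t$. For the worst case over a union of classes, the form of the stopping rule in \cite{LC} thus cannot be improved by any internal rule.

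\subsection{Results for Randomized Sketches and Nystr\"om Subsampling}
The experiments in \cite{LC} use the dimensions suited to $(\zeta,\gamma)=(\frac12,\frac12)$, namely $n^{1/3}$ for sketches and $n^{2/3}$ for Nystr\"om subsampling. The pair $(1,1)$ has the same optimal excess risk $n^{-2/3}$. Not knowing which of the two pairs applies already separates the methods.

\begin{corollary}\label{cor:sketch}
Let $a=0$ and $\Theta=\{(\frac12,\frac12),(1,1)\}$.\\
1) For Gaussian sketches with $n^{1/3}\le m\le n$, the excess risk $n^{-2/3}$ is achievable on each class separately. The best excess risk achievable on both is of order $\min\{m,\sqrt n\}/n$.\\
2) For $P=I$, and for plain Nystr\"om subsampling with any $m$, no excess risk of order $o(n^{-1/2})$ is achievable on both classes.
\end{corollary}

In Part 1), multiplying the sketch dimension by a factor multiplies the risk by that factor, until $m$ reaches $\sqrt n$.

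\subsection{Results for Classical Kernel Conjugate Gradient Methods}
\begin{corollary}\label{cor:classic}
Let $P=I$ and $a\in[0,\frac12]$. Let $\Theta$ be a finite set of pairs with $2\zeta+\gamma>1$ and $\zeta>a$. The optimal rates $n^{-(\zeta-a)/(2\zeta+\gamma)}$ are simultaneously achievable if and only if $\Theta$ contains no two pairs with $\zeta<\zeta'$ and $\gamma<\gamma'$. If it contains two such pairs, a power of $n$ is lost.
\end{corollary}

The condition says that $\Theta$ can be ordered with $\zeta$ nonincreasing and $\gamma$ nondecreasing, so that the classes are nested.

\begin{rem}\label{rem:scope}
a) The implementation in \cite{LC} also reveals the rank of the sketched matrix. For Gaussian sketches and for $P=I$ this does not help: Theorem \ref{thm:lower} holds with distributions for which $\operatorname{rank}\bA=m$ almost surely. See Appendix \ref{app:rank}.\\
b) The lower bound does not cover rules that use validation data, traces of functions of $\bK$, or products of $\bK$ with other vectors. It shows that some information from outside the record is necessary.\\
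c) Our argument needs a limit on the tolerance, since an exact run to termination generically reveals all the nonzero eigenvalues of $\bA$. We have not optimized $c$.
\end{rem}

\section{Proof}\label{sec:proof}
We begin with an outline. For the lower bound, we compare a signal of squared norm $d/n$ in few dimensions with pure noise in about $d$ dimensions. All covariance eigenvalues are of order $\lambda$. By rotation invariance, the record reduces to moments of the spectral measure of $\bK$ at $\by$. A small random perturbation of the eigenvalues hides the shape of the nonzero part of this measure. Its mass is hidden by a random choice of the dimension, because a noncentral $\chi^2$ variable is a Poisson mixture of central ones with more degrees of freedom.

For the upper bound, we show that the discrepancy principle tuned to $(\bar\zeta_j,\bar\gamma_j)$ works on each of the first $j$ classes. We then select $j$ by Lepski's method, after checking that the required distances can be computed from the record.

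\subsection{Operator Inequalities}
\begin{lemma}\label{lem:heinz}
Let $A,B\succeq0$ be bounded operators and $\|X\|\le1$. If $\|BXv\|\le C\|Av\|$ for all $v$, then $\|B^sXv\|\le C^s\|A^sv\|$ for all $v$ and $s\in[0,1]$.
\end{lemma}
\begin{proof}
By Hansen's inequality \cite{Hansen} and operator monotonicity, $X^*B^{2s}X\preceq(X^*B^2X)^s\preceq C^{2s}A^{2s}$.
\end{proof}

Let $\cT_l$ and $\cU_l$ be the Chebyshev polynomials of the first and second kind.
\begin{lemma}\label{lem:cheb}
Let $B,\Lambda$ be symmetric matrices with $\|\Lambda\|\le1$ and $2D^2\|B-\Lambda\|\le1$. Then $\|\cT_l(B)-\cT_l(\Lambda)\|\le2D^2\|B-\Lambda\|$ for $l\le D$.
\end{lemma}
\begin{proof}
The three-term recurrence gives, for $l\ge1$,
$$\cT_l(B)-\cT_l(\Lambda)=\cU_{l-1}(\Lambda)(B-\Lambda)+2\sum_{i=1}^{l-1}\cU_{l-1-i}(\Lambda)(B-\Lambda)\cT_i(B).$$
Since $\|\cU_j(\Lambda)\|\le j+1$, the norm is at most $l^2\|B-\Lambda\|\max_{i<l}\|\cT_i(B)\|$. By induction on $l$, the maximum is at most $2$.
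\end{proof}

\subsection{Orthogonal Polynomials}
Let $\mu_b$ be the spectral measure of $\ao$ at $b$. It has finitely many atoms, say $t_0$, all in $(0,1]$, and $R_{t_0}=0$. For $t\le t_0$, write $\omega_t=q_t(\ao)b$ with $\deg q_t<t$, and put $p_t(u)=1-uq_t(u)$. The polynomial $p_t$ minimizes $\int p^2d\mu_b$ subject to $\deg p\le t$ and $p(0)=1$. Therefore
\begin{equation}\label{eq:orth}
\int p_t\,p\,d\mu_b=R_t^2\qquad\text{whenever }\deg p\le t,\ p(0)=1 .
\end{equation}
The $p_t$ are orthogonal for $u\,d\mu_b(u)$. Thus $p_t$ has $t$ simple positive zeros, and the zeros of $p_{t-1}$ and $p_t$ strictly interlace \cite[Chapter 2]{Hanke}. Let $\pi_t=|p_t'(0)|$, which is the sum of the reciprocal zeros.

The next lemma is a form of Nemirovskii's inequality \cite{Nem}. The idea of applying it between two iterates is due to Hucker and Rei\ss\ \cite{HR}.
\begin{lemma}\label{lem:nem}
For $1\le t\le t_0$, we have $R_{t-1}\le\sqrt2\,\|\exp(-\pi_t\ao/4)b\|$.
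\end{lemma}
\begin{proof}
Let $p=(p_{t-1}+p_t)/2$. Its sign is $(-1)^{j-1}$ at the $j$th zero of $p_t$, and $(-1)^t$ at $+\infty$. So $p$ has $t$ positive zeros. Let $u_1$ be the smallest, and put $\tilde p(u)=p(u)/(1-u/u_1)$. By \eqref{eq:orth},
$$\int p\tilde p\,d\mu_b=(R_{t-1}^2+R_t^2)/2 .$$
For $u\ge u_1$ we have $p\tilde p=(1-u/u_1)\tilde p^2\le0$. For $0\le u<u_1$, the product form of $p$ gives $p\tilde p\le p\le e^{-|p'(0)|u}\le e^{-\pi_tu/2}$. Integrating proves the claim.
\end{proof}

Fractional powers of $\ao$ do not appear in the record, but they can be approximated from it.
\begin{lemma}\label{lem:frac}
Let $t\le T\le t_0$, $\nu>0$ and $a\in[0,\frac12]$. There is a polynomial $g_t$ of degree less than $T$, determined by $p_t,p_T,\nu$ and $a$, such that $\|g_t(\ao)b-\ao_\nu^{-a}\omega_t\|\le\nu^{-1-a}R_T$.
\end{lemma}
\begin{proof}
If $a=0$ or $t=0$, take $g_t=q_t$. Otherwise, for $s>0$ define the polynomial
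$$g_{t,s}(u)=\frac1{u+s}\left(q_t(u)-\frac{q_t(-s)}{p_T(-s)}\,p_T(u)\right).$$
By interlacing, $0\le s\,q_t(-s)=p_t(-s)-1\le p_T(-s)$. Hence $\|g_{t,s}(\ao)b-\ao_s^{-1}\omega_t\|\le R_T/s^2$. Now integrate over $s>\nu$ with the weight $\pi^{-1}\sin(\pi a)(s-\nu)^{-a}$. This weight turns $(u+s)^{-1}$ into $(u+\nu)^{-a}$. The integral of $g_{t,s}(u)$ converges for every $u\ge0$ and defines $g_t$. The bound follows from $s^{-2}\le\nu^{-1}s^{-1}$.
\end{proof}

\subsection{Deterministic Analysis}
The first lemma controls the discrepancy principle.
\begin{lemma}\label{lem:cg}
Let $\kappa\ge1$ be an integer and $\tau=3\sup_{s\ge0}e^{-s/4}(1+s)^{\kappa+1}$. Suppose that $w\in H$ and $\lambda,E>0$ satisfy
\begin{equation}\label{eq:cgcond}
\|\ao_\lambda^{-1/2}(b-\ao w)\|\le E,\qquad \lambda^{\kappa+1/2}\|\ao_\lambda^{-\kappa}w\|\le E .
\end{equation}
If $t$ is the first index with $R_t\le\tau E\sqrt\lambda$, then $\|\ao_\lambda^{1/2}(\omega_t-w)\|\le(4+2^{\kappa+1}+2\tau)E$.
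\end{lemma}
\begin{proof}
Suppose that $\pi_t>1/\lambda$, so that $t\ge1$. Writing $b=(b-\ao w)+\ao w$ in Lemma \ref{lem:nem} and using \eqref{eq:cgcond}, we get
$$R_{t-1}\le\sqrt2\,\|e^{-\ao/(4\lambda)}b\|\le\tau E\sqrt\lambda .$$
This contradicts the choice of $t$. Hence $\pi_t\le1/\lambda$, and on $[0,\lambda]$ we have $0\le p_t\le1$ and $0\le q_t\le1/\lambda$.

Let $F$ be the spectral projection of $\ao$ on $[0,\lambda]$. Since $\omega_t-w=q_t(\ao)(b-\ao w)-p_t(\ao)w$,
$$\|F\ao_\lambda^{1/2}(\omega_t-w)\|\le(2+2^{\kappa+1/2})E .$$
On the range of $I-F$ we have $\ao_\lambda\preceq2\ao$. Therefore
$$\|(I-F)\ao_\lambda^{1/2}(\omega_t-w)\|\le2\|\ao_\lambda^{-1/2}\ao(\omega_t-w)\|\le2(\lambda^{-1/2}R_t+E)\le2(\tau+1)E.$$
Adding the two bounds completes the proof.
\end{proof}

The second lemma shows that randomizing $D$ nodes hides any sufficiently small smooth perturbation of their first $D$ moments. For $D\ge4$, define $\Psi:\mR^D\to\mR^D$ and $u^0\in\mR^D$ by
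$$\Psi_l(u)=\frac1D\sum_{j=1}^D\cT_l(u_j),\qquad u_j^0=\cos\frac{j\pi}{D+1}.$$
Let $\mathcal B\subset[-1,1]^D$ be the closed Euclidean ball of radius $D^{-7}$ about $u^0$. We will use Markov's inequality for polynomials, $\sup_{[-1,1]}|p'|\le(\deg p)^2\sup_{[-1,1]}|p|$.

\begin{lemma}\label{lem:dither}
There is a probability measure $Q_D$ on $\mR^D$ with the following property. Let $\Phi:\mathcal B\to\mR^D$ be $C^1$ and satisfy, for all $l$ and $j$,
\begin{equation}\label{eq:close}
|\Phi_l-\Psi_l|\le2D^{-11},\qquad|\partial_j(\Phi_l-\Psi_l)|\le2D^{-9}.
\end{equation}
If $u$ is uniform on $\mathcal B$, then the law of $\Phi(u)$ is within $5/D$ of $Q_D$ in total variation.
\end{lemma}
\begin{proof}
The Jacobian $\mathbf J=\Psi'(u^0)$ has entries
$$\mathbf J_{lj}=\frac{l\,\sin(lj\pi/(D+1))}{D\,\sin(j\pi/(D+1))}.$$
The matrix $\sqrt{2/(D+1)}\,[\sin(lj\pi/(D+1))]_{l,j}$ is orthogonal, so $\|\mathbf J^{-1}\|\le D$. Since $|\cT_l''|\le D^4$ on $[-1,1]$, we have $\|\Psi'(u)-\mathbf J\|\le D^4\|u-u^0\|\le D^{-3}$ on $\mathcal B$. By \eqref{eq:close}, the map $F(u)=u^0+\mathbf J^{-1}(\Phi(u)-\Psi(u^0))$ thus satisfies
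$$\|F'(u)-I\|\le2D^{-2},\qquad\|F(u^0)-u^0\|\le D^{-9}.$$
So $F$ is injective on $\mathcal B$, and $\det F'\ge(1-2D^{-2})^D$. Its image lies in the concentric ball $\mathcal B'$ of radius $(1+3D^{-2})D^{-7}$. The density of $F(u)$ relative to the uniform law on $\mathcal B'$ is therefore at most
$$\Gamma=\left(\frac{1+3D^{-2}}{1-2D^{-2}}\right)^D .$$
The distance between these two laws is at most $1-1/\Gamma\le5/D$. Take for $Q_D$ the image of the uniform law on $\mathcal B'$ under $v\mapsto\Psi(u^0)+\mathbf J(v-u^0)$.
\end{proof}

\subsection{Probabilistic Estimates and Projection Errors}
The two lemmas here are standard. We include short proofs because we need constants that do not depend on $\|\TK\|$. From now on, $\nu=n^{-1}\log^2n$.

\begin{lemma}\label{lem:comp}
Let $\|x\|\le1$ almost surely. For $n$ larger than an absolute constant, with probability at least $1-1/n$,
\begin{equation}\label{eq:comp}
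\tfrac12\TK_\lambda\preceq\TX+\lambda I\preceq\tfrac32\TK_\lambda\qquad\text{for all }\lambda\ge\nu .
\end{equation}
\end{lemma}
\begin{proof}
It suffices to treat $\lambda=\nu$. We use the operator Bernstein inequality \cite{Tropp,Minsker} in the form given in \cite[Appendix B]{LC}. Let $X_i$ be i.i.d.\ centered self-adjoint Hilbert--Schmidt operators with $\|X_i\|\le B$ and $\mE X_i^2\preceq V$. Then, with probability at least $1-\delta$,
$$\Big\|\frac1n\sum_iX_i\Big\|\le\frac{2B\beta}{3n}+\sqrt{\frac{2\|V\|\beta}n},\qquad\beta=\log\frac{4\tr V}{\|V\|\delta}.$$
Take $X_i=\TK_\nu^{-1/2}(x_i\otimes x_i-\TK)\TK_\nu^{-1/2}$, $B=1/\nu$ and $\delta=1/n$. Take $V=\nu^{-1}(\TK\TK_\nu^{-1}+e\otimes e)$ for a unit vector $e$. Then $1\le\nu\|V\|\le2$ and $\beta=O(\log n)$, so the bound tends to zero.
\end{proof}

We also recall that Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\mE\tr\big(\TX(\TX+\lambda I)^{-1}\big)\le\cN(\lambda).
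\end{equation}

\begin{lemma}\label{lem:projerr}
Let $\rho\in\cM(\zeta,\gamma)$, $\delta\in(0,1)$ and $\Delta=\|(I-P)\TK^{1/2}\|^2$. For $m\ge m_0(\gamma,\delta)$, with probability at least $1-\delta$, we have $\Delta\le2m^{-1}\log^2m$ for plain Nystr\"om subsampling, and $\Delta\le C(\gamma,\delta)(m^{-1/\gamma}+\nu)$ for Gaussian sketches.
\end{lemma}
\begin{proof}
For the first claim, apply Lemma \ref{lem:comp} to $x_1,\dots,x_m$. Their empirical covariance vanishes on $S^\perp$.

For the second, let $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$ be the eigenvalues of $\TX$, and let $k=\lfloor m/2\rfloor$. By \cite[Theorem 10.6]{HMT}, with an absolute constant $C$,
$$\mE_{\bG}\|(I-P)\SX^*\|\le C\Big(\hat\sigma_{k+1}+\frac1m\sum_{j>k}\hat\sigma_j\Big)^{1/2}.$$
Let $\lambda=(12/(\delta m))^{1/\gamma}$. By \eqref{eq:jensen}, $\sum_j\hat\sigma_j/(\hat\sigma_j+\lambda)\le m/4$ with probability at least $1-\delta/3$. In that case $\hat\sigma_{k+1}\le\lambda$ and $\sum_{j>k}\hat\sigma_j\le\lambda m/2$. Finally, \eqref{eq:comp} gives $\Delta\le2(\|(I-P)\SX^*\|^2+\nu)$, and Markov's inequality for $\bG$ completes the proof.
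\end{proof}

\subsection{Two Families with Nearly the Same Record}\label{subsec:fam}
In the setting of Theorem \ref{thm:lower}, put $N=N(\zeta,\gamma')$ and $\lambda=\lambda(\zeta,\gamma')$. There is $\alpha>0$, depending only on $\zeta,\gamma',\alpha_0$, with $n^\alpha\le N\le n^{1-\alpha}$. Set
$$c=\min\left\{\frac\alpha{27},\frac{\gamma}{4\zeta+2\gamma'}\right\},\qquad T=\lceil3n^c\rceil,\qquad D=2T+2,\qquad d=\frac N{16}.$$
Let $\sigma^2=1$ if $N\le\sqrt n$, and $\sigma^2=1-d/n$ otherwise. The first case always applies when $\zeta\ge1/2$. All asymptotic statements below are for $n\to\infty$ and are uniform in $m$.

For an integer $k\ge D$, identify $\mR^k$ with a subspace of $H$. Split its coordinates into $D$ blocks whose sizes differ by at most one. For $u\in[-1,1]^D$, let $\Lambda_u$ be the diagonal matrix equal to $u_j$ on block $j$. Define
$$\Sigma_u=\lambda(3I+\Lambda_u),\qquad x=\Sigma_u^{1/2}z,\qquad z\sim N(0,I_k),$$
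and let $\xi\sim N(0,1)$ be independent of $z$. The parameters $(k,u)$ are drawn once, before the sample. In both families, $u$ is uniform on $\mathcal B$ and independent of $k$.

\medskip\noindent
\emph{Family 1 (signal).} Here $k=D$ and $y=\la\beta,z\ra+\sigma\xi$, where $\beta=\sqrt{d/(nD)}\,(1,\dots,1)^\top$. The target is $f_\rho=\IK\omega_*$ with $\omega_*=\Sigma_u^{-1/2}\beta$.

\medskip\noindent
\emph{Family 0 (noise).} Here $y=\xi$ and $\omega_*=0$. Draw an integer $h$ such that $(h-D)/2$ is Poisson with the random mean $d\chi_n^2/(2n\sigma^2)$. Put $k=\lfloor\sigma^2h\rfloor$ if this lies in $[d/2,3d/2]$, and $k=\lfloor d\rfloor$ otherwise.

\medskip
The \emph{truncated} families are obtained by conditioning $z$ on $\|z\|^2\le2k$. This changes the law of the sample by at most $ne^{-D/8}=o(1)$ in total variation.

\begin{lemma}\label{lem:member}
For large $n$, the truncated Family 1 lies in $\cM(\zeta,\gamma)$ and the truncated Family 0 lies in $\cM(\zeta',\gamma')$. In both, $|f_\rho|\le1$, $\frac12\Sigma_u\preceq\TK\preceq\Sigma_u$, and almost surely $\bA=\bK$ and $\ao=\TX$.
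\end{lemma}
\begin{proof}
The conditioned vector $z$ is rotation invariant. For large $k$ its covariance is therefore a multiple of the identity with factor in $[1/2,1]$. So the nonzero eigenvalues of $\TK$ lie in $[\lambda,4\lambda]$.

In both families $k\le3d/2$, and \eqref{eq:balance} gives $N\le\lambda^{-\gamma'}\le\lambda^{-1}$. Hence $\|x\|^2\le8\lambda k\le3/4$. For $s>0$ and $g\in(0,1]$,
$$\cN(s)\le k\min\{1,4\lambda/s\}\le4k\lambda^gs^{-g}.$$
In Family 0, $4k\lambda^{\gamma'}\le3/8$. In Family 1, $4D\lambda^\gamma\to0$, because $\lambda\le n^{-1/(2\zeta+\gamma')}$. This proves the capacity conditions.

In Family 1, $\|\LK^{-\zeta}f_\rho\|_\rho^2\le\lambda^{-2\zeta}d/n=1/16$ and $f_\rho^2\le2Dd/n\to0$. In Family 0, $f_\rho=0$. The last claim follows from Assumption \ref{as:proj}, as $k\le m$.
\end{proof}

\begin{lemma}\label{lem:tv}
For large $n$, the laws of $\bV_T$ under the two truncated families, averaged over $(k,u)$, are within $1/20$ in total variation.
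\end{lemma}
\begin{proof}
At a cost of $o(1)$, we may work with the untruncated families and with $\bK$ in place of $\bA$. Let $Z\in\mR^{n\times k}$ have rows $z_i^\top$, so that $\bK=Z\Sigma_uZ^\top/n$. In both families, $(k,Z,\by)$ is independent of $u$.

\emph{Step 1: Reduction to moments.} The law of $(Z,\by)$ is invariant under left multiplication by an orthogonal matrix, and hence so is the law of $\bV_T$. Thus $\bV_T$ has the law of $\mathbf O(\bV_T^\top\bV_T)^{1/2}$, where $\mathbf O$ is an independent uniform orthonormal $(T+2)$-frame. It suffices to compare the Gram matrices. Their entries are the moments $\bby^\top\bK^l\bby$, $0\le l\le D$.

Write $Z=\sqrt n\,OW$, where $W=(Z^\top Z/n)^{1/2}$ and $O^\top O=I_k$. Put
$$v=O^\top\by,\qquad M=\|v\|^2,\qquad M'=\|\by\|^2-M,\qquad e=v/\|v\|,$$
and $B(u)=W(3I+\Lambda_u)W-3I$. Since $\bK=\lambda O(B(u)+3I)O^\top$, we have
\begin{equation}\label{eq:Phi}
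\Phi_l(u):=\frac1M\Big(\by^\top\cT_l(\bK/\lambda-3I)\by-M'\,\cT_l(-3)\Big)=e^\top\cT_l(B(u))\,e,\qquad1\le l\le D .
\end{equation}
The moments are therefore a function of $(M,M',\Phi(u))$, and this function is the same for both families.

\emph{Step 2: The shape of the spectral measure.} Let $e_{(j)}$ be the $j$th block of $e$, and put
$$\Delta_1=\|W-I\|,\qquad\Delta_2=\sum_{j=1}^D\Big|\|e_{(j)}\|^2-\frac1D\Big|.$$
The singular values of $Z$ lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Hence $\Delta_1=O_{\mP}(\sqrt{d/n})$.

In Family 0, $v\sim N(0,I_k)$ given $k$. So $\mE\big[\sum_j|\|v_{(j)}\|^2-k/D|\,\big|\,k\big]\le D+\sqrt{2kD}$, which gives $\Delta_2=O_{\mP}(\sqrt{D/d})$. In Family 1, $v=\sqrt n\,W\beta+\sigma g$ with $g\sim N(0,I_D)$. So $v/\sqrt d$ is within $\Delta_1+\|g\|/\sqrt d$ of the unit vector $D^{-1/2}(1,\dots,1)^\top$, which gives $\Delta_2=O_{\mP}(\Delta_1+\sqrt{D/d})$.

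If $24D^2\Delta_1\le1$, then $\|B(u)-\Lambda_u\|\le12\Delta_1$ on $[-1,1]^D$. Also $e^\top\cT_l(\Lambda_u)e=\sum_j\|e_{(j)}\|^2\cT_l(u_j)$. Lemma \ref{lem:cheb} now yields
$$\max_l\sup_{[-1,1]^D}|\Phi_l-\Psi_l|\le24D^2\Delta_1+\Delta_2=O_{\mP}(D^2n^{-\alpha/2}).$$
As $13c<\alpha/2$, this is at most $D^{-11}$ with probability $1-o(1)$. Each $\Phi_l-\Psi_l$ is a polynomial of degree at most $D$ in each variable, so its partial derivatives are then at most $D^{-9}$ on the cube. Thus \eqref{eq:close} holds, with a factor $2$ to spare.

Apply Lemma \ref{lem:dither} conditionally on $(k,Z,\by)$, which determines $(M,M')$. In each family, the law of $(M,M',\Phi(u))$ is then within $o(1)$ of $\operatorname{Law}(M,M')\otimes Q_D$.

\emph{Step 3: The masses.} In Family 0, given $h$, the pair $(M,M')$ has the product law $\chi_k^2\otimes\chi_{n-k}^2$.

In Family 1, given $Z$, the variables $M$ and $M'$ are independent and $M'/\sigma^2\sim\chi^2_{n-D}$. Moreover, $M/\sigma^2$ is noncentral $\chi_D^2$ with noncentrality $\|Z\beta\|^2/\sigma^2$, and $\|Z\beta\|^2\sim d\chi_n^2/n$. A noncentral $\chi_D^2$ law with noncentrality $s$ is the mixture of the laws $\chi^2_{D+2i}$, with $i$ Poisson of mean $s/2$ \cite[Chapter 29]{JKB}. Hence the law of $(M,M')$ is the mixture of $\sigma^2\chi_h^2\otimes\sigma^2\chi_{n-D}^2$ over the same $h$ as in Family 0.

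By Stirling's formula and Scheff\'e's lemma, $\TV(\chi_p^2,N(p,2p))\to0$ as $p\to\infty$. Comparing normal laws, we get
\begin{equation}\label{eq:chi}
\TV(\chi_p^2,\sigma^2\chi_q^2)\le\frac{|\sigma^2q-p|}{\sqrt{4\pi p}}+o(1)\qquad\text{if }p\to\infty,\ q/p\to1,\ \sigma\to1 .
\end{equation}
The variable $\sigma^2h$ has mean $d+\sigma^2D$ and variance at most $4d$, and $D\le\sqrt d$. So with probability $1-o(1)$, we have $k=\lfloor\sigma^2h\rfloor$ and $|k-d|\le\sqrt d\log n=o(\sqrt n)$. For such $h$, \eqref{eq:chi} shows that the two laws of $M$ are within $o(1)$. For $M'$, the difference of the means is
$$\sigma^2(n-D)-(n-k)=\begin{cases}k-d-\sigma^2D=o(\sqrt n),&\text{if }\sigma^2=1-d/n,\\ k-D\in[0,3\sqrt n/32],&\text{if }\sigma^2=1.\end{cases}$$
By \eqref{eq:chi}, the two laws of $M'$ are within $0.03+o(1)$. Averaging over $h$ and combining the three steps proves the lemma.
\end{proof}

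\subsection{Deriving Main Results}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use the truncated families, with $\eta=\exp(-n^c)$. With probability $1-o(1)$ we have $\Delta_1\le1/10$ and $\|\bby\|^2\le2$. On this event the nonzero eigenvalues of $\ao=\TX$ lie in $[\lambda,5\lambda]$, and $\|b\|^2\le10\lambda\le1$. Therefore
\begin{equation}\label{eq:depth}
R_T^2\le\bby^\top\bA\big(I-\bA/(3\lambda)\big)^{2T}\bby\le(2/3)^{2T}<\eta^2,
\end{equation}
so $T_\eta\le T$. On the same event $\TX\preceq25\TK$. Since $\|\TK\|\le4\lambda$, this gives
\begin{equation}\label{eq:errlow}
\err_a(\hat\omega)\ge(4\lambda)^{-a}\|\TK^{1/2}(\hat\omega-\omega_*)\|\ge\tfrac1{10}\lambda^{-a}\|\SX(\hat\omega-\omega_*)\| .
\end{equation}
In Family 1 we also have $\|\SX\omega_*\|=\|W\beta\|\ge0.9\sqrt{d/n}\ge\lambda^\zeta/5$.

Let $\psi$ be the indicator that $T_\eta\le T$ and $\|\SX\hat\omega\|\ge\lambda^\zeta/10$. By \eqref{eq:rep}, $\psi$ is a possibly randomized function of $\bV_T$. Lemma \ref{lem:tv} gives
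$$\mP_0(\psi=1)+\mP_1(\psi=0)\ge19/20,$$
where $\mP_0$ and $\mP_1$ refer to the averaged families. On the event above, either wrong decision implies $\|\SX(\hat\omega-\omega_*)\|\ge\lambda^\zeta/10$. By \eqref{eq:errlow}, it then implies $\err_a(\hat\omega)\ge\lambda^{\zeta-a}/100$. For one of the families this has probability at least $19/40-o(1)>2/5$. The same holds for some member of that family, and Lemma \ref{lem:member} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Below, $n$ is large and $C$ denotes constants independent of $n$ and $\rho$. Put
$$\kappa=\lceil\max_j\zeta_j\rceil,\qquad\lambda_j=\lambda(\bar\zeta_j,\bar\gamma_j),\qquad E_j=\lambda_j^{\bar\zeta_j},\qquad e_j=\lambda_j^{-a}E_j=\varepsilon_a(\bar\zeta_j,\bar\gamma_j).$$
The $e_j$ are nondecreasing, and $e_j\ge E_j\ge n^{-1/2}$. Since $\lambda(\zeta,\gamma)$ is nondecreasing in $\gamma$, we have $\lambda_j\ge\min_in^{-1/(2\zeta_i+\gamma_i)}\ge\nu$.

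Fix $i$ and $\rho\in\cM(\zeta_i,\gamma_i)$. Write $(\zeta,\gamma)=(\zeta_i,\gamma_i)$ and $\ell=n^{-1/(2\zeta+\gamma)}=\lambda(\zeta,\gamma)$. For $j\ge i$, let $\mu_j=\ell\vee\lambda_j$. From $\bar\zeta_j\le\zeta$, $\bar\gamma_j\ge\gamma$, the monotonicity of $\varepsilon_0$ and $\varepsilon_a$, and \eqref{eq:balance}, we get
\begin{equation}\label{eq:mu}
\mu_j^\zeta\le E_j,\qquad\mu_j^{\zeta-a}\le e_j,\qquad\min\{m,\cN(\lambda_j)\}\le nE_j^2 .
\end{equation}

\emph{Step 1: Reference vectors.} Let $(\sigma_s,\varphi_s)$ be the orthonormal eigenpairs of $\TK$ with $\sigma_s>0$. Then $f_\rho=\sum_s\sigma_s^{\zeta-1/2}g_s\IK\varphi_s$ with $\sum_sg_s^2\le1$. Fix $j\ge i$, write $\mu=\mu_j$, and define
$$v_l=\sum_{\sigma_s\ge\mu}(\mu/\sigma_s)^l\sigma_s^{\zeta-1/2}g_s\varphi_s\quad(0\le l\le\kappa),\qquad w_j=Pv_0 .$$
Directly from the definition,
$$\TK v_l=\mu v_{l-1},\quad\|v_\kappa\|\le\mu^{\zeta-1/2},\quad\|\TK^{-1/2}v_l\|\le\mu^{(\zeta-1)\wedge0},\quad\err_a(v_0)\le\mu^{\zeta-a},\quad\err_0(v_0)\le\mu^\zeta .$$
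Let $\bar{\mathbf f}=n^{-1/2}(f_\rho(x_s))_{s=1}^n$. We claim that, for $1\le l\le\kappa$, each of
\begin{equation}\label{eq:three}
\|\bar{\mathbf f}-\SX v_0\|,\qquad\|\ao_{\lambda_j}^{-1/2}P\SX^*(\bby-\bar{\mathbf f})\|,\qquad\|\TK_\mu^{-1/2}(\TK-\TX)v_l\|
\end{equation}
has second moment at most $E_j^2$.

For the first quantity, the second moment is $\err_0(v_0)^2\le\mu^{2\zeta}$. For the second, conditioning on the inputs and $P$ gives the bound $n^{-1}\mE\tr(\ao\ao_{\lambda_j}^{-1})$. This is at most $\min\{m,\cN(\lambda_j)\}/n$, by $\operatorname{rank}\bA\le m$, $\bA\preceq\bK$ and \eqref{eq:jensen}. For the third, the second moment is at most $n^{-1}\mE[\la v_l,x\ra^2\|\TK_\mu^{-1/2}x\|^2]$. If $\zeta\ge1/2$, then $\|v_l\|\le1$, and this is at most $\mu^{-\gamma}/n\le\mu^{2\zeta}$. If $\zeta<1/2$, it is at most $\|\TK^{1/2}v_l\|^2/(n\mu)\le\mu^{2\zeta}$. The claim now follows from \eqref{eq:mu}.

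Let $\Delta=\|(I-P)\TK^{1/2}\|^2$. By Markov's inequality, Lemma \ref{lem:comp} and Assumption \ref{as:acc}, the following hold together with probability at least $1-\delta$: the quantities \eqref{eq:three} are at most $CE_j$ for all $j\ge i$, the comparison \eqref{eq:comp} is valid, and $\Delta\le Cn^{-\vartheta}$. We work on this event.

\emph{Step 2: The candidates.} Since $n^{-\vartheta}$ and $\nu$ are both at most $\ell^{1\vee\zeta}$, \eqref{eq:comp} gives
\begin{equation}\label{eq:pv}
\|\SX(I-P)v_l\|\le\sqrt{\tfrac32(\Delta+\nu)}\,\sqrt\Delta\,\|\TK^{-1/2}v_l\|\le C\mu^\zeta\le CE_j .
\end{equation}
We have $\|\ao_\lambda^{-1/2}P\SX^*\|\le1$ for all $\lambda>0$, and
$$b-\ao w_j=P\SX^*\big[(\bby-\bar{\mathbf f})+(\bar{\mathbf f}-\SX v_0)+\SX(I-P)v_0\big].$$
Hence $\|\ao_{\lambda_j}^{-1/2}(b-\ao w_j)\|\le CE_j$.

Next, $\mu Pv_{l-1}=\ao Pv_l+h_l$, where $h_l=P\TX(I-P)v_l+P(\TK-\TX)v_l$. By \eqref{eq:comp}, $P\TK_\mu P\preceq2\ao_\mu$. Together with \eqref{eq:three} and \eqref{eq:pv}, this gives $\|\ao_\mu^{-1/2}h_l\|\le CE_j$. Iterating the identity,
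$$w_j=(\ao/\mu)^\kappa Pv_\kappa+\mu^{-1}\sum_{l=1}^\kappa(\ao/\mu)^{l-1}h_l .$$
As $\lambda^{\kappa+1/2}(u+\lambda)^{-\kappa}$ increases with $\lambda$, we obtain
$$\lambda_j^{\kappa+1/2}\|\ao_{\lambda_j}^{-\kappa}w_j\|\le\mu^{\kappa+1/2}\|\ao_\mu^{-\kappa}w_j\|\le\mu^{1/2}\|v_\kappa\|+\sum_{l=1}^\kappa\|\ao_\mu^{-1/2}h_l\|\le CE_j .$$

So \eqref{eq:cgcond} holds with $(w,\lambda,E)=(w_j,\lambda_j,C_1E_j)$, for a constant $C_1\ge1$ that we choose independently of $i$ and $j$. For every $1\le j\le J$, define
$$t_j=\min\{t:R_t\le\tau C_1E_j\lambda_j^{1/2}\}.$$
These thresholds are at least $1/n$, so $t_j\le T_\eta$ for $\eta=n^{-2}$. Since $\nu\le\lambda_j$, Lemma \ref{lem:cg} gives
\begin{equation}\label{eq:cand}
\|\ao_\nu^{1/2-a}(\omega_{t_j}-w_j)\|\le\lambda_j^{-a}\|\ao_{\lambda_j}^{1/2}(\omega_{t_j}-w_j)\|\le Ce_j,\qquad j\ge i .
\end{equation}
By $P\TK P\preceq2\ao_\nu$ and Lemma \ref{lem:heinz},
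\begin{equation}\label{eq:transfer}
\|\TK^{1/2-a}v\|\le\sqrt2\,\|\ao_\nu^{1/2-a}v\|\qquad\text{for }v\in S .
\end{equation}
The same lemma gives $\|\TK^{1/2-a}(I-P)\|\le\Delta^{1/2-a}$, whence
$$\|\TK^{1/2-a}(I-P)v_0\|\le\Delta^{1-a}\mu^{(\zeta-1)\wedge0}\le C\mu^{\zeta-a}.$$
Combining these bounds with $\err_a(v_0)\le\mu^{\zeta-a}$ and \eqref{eq:mu}, we get
\begin{equation}\label{eq:canderr}
\err_a(\omega_{t_j})\le Ce_j,\qquad j\ge i .
\end{equation}

\emph{Step 3: Selection.} Let $\Pi$ be the spectral projection of $\TK$ on $[\ell,1]$. Since $\Delta+\nu\le C\ell$, \eqref{eq:comp} gives, for all $v$,
$$\|\ao_\nu^{1/2}P\Pi v\|\le\sqrt{3/2}\,\big(\|\TK_\nu^{1/2}\Pi v\|+\sqrt{\Delta+\nu}\,\|\Pi v\|\big)\le C\|\TK^{1/2}v\| .$$
By Lemma \ref{lem:heinz}, $\|\ao_\nu^{1/2-a}P\Pi v\|\le C\|\TK^{1/2-a}v\|$. Apply this to the difference of the vectors $v_0$ for the indices $i$ and $j$. It gives $\|\ao_\nu^{1/2-a}(w_i-w_j)\|\le C(\mu_i\vee\mu_j)^{\zeta-a}\le Ce_j$. With \eqref{eq:cand}, we conclude that
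\begin{equation}\label{eq:dist}
\|\ao_\nu^{1/2-a}(\omega_{t_i}-\omega_{t_j})\|\le Ce_j,\qquad j\ge i .
\end{equation}

Take the polynomials $g_t$ of Lemma \ref{lem:frac} with $T=T_\eta$, and put
$$\hat d(j,j')=\|\ao_\nu^{1/2}(g_{t_j}-g_{t_{j'}})(\ao)b\| .$$
By \eqref{eq:rep}, this is a function of the record. It differs from $\|\ao_\nu^{1/2-a}(\omega_{t_j}-\omega_{t_{j'}})\|$ by at most $2\sqrt2\,\nu^{-3/2}n^{-2}\le3n^{-1/2}\le3e_1$. Define
$$\hat\jmath=\min\{j:\hat d(j,j')\le C_2e_{j'}\text{ for all }j'>j\},\qquad\hat t=t_{\hat\jmath}.$$
For a large enough constant $C_2$, chosen independently of $i$, \eqref{eq:dist} shows that $\hat\jmath\le i$. Then $\hat d(\hat\jmath,i)\le C_2e_i$, so \eqref{eq:transfer} and \eqref{eq:canderr} give $\err_a(\omega_{\hat t})\le Ce_i$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:char}]
Necessity follows from Theorem \ref{thm:lower}, taking $\delta<2/5$. For sufficiency, order $\Theta$ for each $n$ so that $r_n$ is nondecreasing. The pair $(\bar\zeta_j,\bar\gamma_j)$ equals $(\zeta_i,\gamma_{i'})$ for some $i,i'\le j$. So \eqref{eq:pair} gives $\varepsilon_a(\bar\zeta_j,\bar\gamma_j)\le Cr_n(\zeta_j,\gamma_j)$. There are finitely many orderings, and Theorem \ref{thm:upper} applies to each of them. The last claim follows by taking $r_n$ constant on $\Theta$. By \eqref{eq:canderr}, this common rate is achieved by $\omega_{t_J}$.
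\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sketch}]
Both pairs have $\gamma\vartheta=\gamma/(2\zeta+\gamma)=1/3$, and $\varepsilon_0(\frac12,1)^2=\min\{m,\sqrt n\}/n$. Part 1) follows from Lemma \ref{lem:projerr} and Corollary \ref{cor:char}.

If $m\ge\sqrt n$, Part 2) follows from Theorem \ref{thm:lower}. For plain Nystr\"om subsampling with $m<\sqrt n$, let $x$ equal a unit vector $e$ with probability $1/(2m)$ and $0$ otherwise, and let $y=\la e,x\ra$. This distribution lies in $\cM(\frac12,\frac12)$. With probability at least $1/2$ we have $S=\{0\}$, and the excess risk is then $1/(2m)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:classic}]
Here $m=n$. The exponent $(\zeta-a)/(2\zeta+\gamma)$ is strictly increasing in $\zeta$ and strictly decreasing in $\gamma$. If $\zeta\ge\zeta'$ or $\gamma\ge\gamma'$, then $\varepsilon_a(\zeta,\gamma')\le\varepsilon_a(\zeta,\gamma)\vee\varepsilon_a(\zeta',\gamma')$. Otherwise the left side exceeds the right side by a power of $n$. Now apply Corollary \ref{cor:char}.
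\end{proof}

\appendix
\section{Proof of Remark \ref{rem:scope} a)}\label{app:rank}
It suffices to treat Gaussian sketches, since $m=n$ gives the same $\ao$, $b$ and $\bA$ as $P=I$. In both families of Subsection \ref{subsec:fam}, replace $x$ by
$$(\Sigma_u^{1/2}z,\ \epsilon z')\in\mR^{k+n},$$
where $z'\sim N(0,I_n)$ is independent and $\epsilon>0$. In the truncated families, condition also on $\|z'\|^2\le2n$. Then $\operatorname{rank}\bA=m$ almost surely.

The new coordinates add at most $2n\epsilon^2$ to $\|x\|^2$. They add at most $n\epsilon^{2g}s^{-g}$ to $\cN(s)$, for any $g\in(0,1]$. The bounds in the proof of Lemma \ref{lem:member} leave room for these terms. So for small $\epsilon$ the families remain in their classes, and $\|\TK\|\le4\lambda$.

Let $Z'$ have rows $z_i'^\top$, and let $\mathcal C$ be the row space of $\bG$. Almost surely, $Z^\top:\mathcal C\to\mR^k$ is onto; let $Y$ be a right inverse. Then
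$$S=\big(\{0\}\times Z'^\top(\mathcal C\cap\ker Z^\top)\big)\ \oplus\ \big\{(\Sigma_u^{1/2}v,\ \epsilon Z'^\top Yv):v\in\mR^k\big\}.$$
The first summand does not depend on $(u,\epsilon)$, and the sum is still direct at $\epsilon=0$. Hence $P$ and $\bA$ extend smoothly in $(u,\epsilon)$ to $\epsilon=0$. There $\bA$ equals the kernel matrix of the original construction.

Define $\Phi$ by the first expression in \eqref{eq:Phi}, with $\bA$ in place of $\bK$ and with the same $M$ and $M'$. As $\epsilon\to0$, this map converges almost surely in $C^1(\mathcal B)$ to the original one. The quadratic form in \eqref{eq:depth} also converges uniformly on $\mathcal B$. At $\epsilon=0$, both \eqref{eq:close} and the bound $\eta^2$ on that form hold with strict inequality, with probability $1-o(1)$. We may therefore choose $\epsilon$, depending on $n$ and $m$, so that they still hold with probability $1-o(1)$.

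In the untruncated families the law of $(\bA,\by)$ is rotation invariant, because $\bG$ is Gaussian. The proof of Lemma \ref{lem:tv} thus applies, conditioning also on $Z'$ and $\bG$ in Step 2.

Finally, the Gaussian matrix $[Z,Z']$ has norm at most $3\sqrt n$ with probability $1-o(1)$. This gives $\TX\preceq18\TK$ in the truncated families, so \eqref{eq:errlow} remains valid. The rest of the proof of Theorem \ref{thm:lower} is unchanged. \qed

\end{document}
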